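# Extended Formulations for Mixed Integer Knapsack Polyhedra with Unit and Heavy Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Weismantel used weight inequalities to describe the mixed integer knapsack polyhedra with bounded variables in which every integer variable has weight one or weighs more than half the capacity. We ask how many inequalities these polyhedra need when auxiliary variables are allowed. For $n$ variables, integer data and capacity $\alpha\ge 2$, we give an extended formulation of size $O(n\log n\log\alpha)$. For $\alpha\ge n$, we show that some member of the family with capacity at most $\alpha$ needs size $\Omega(n\min\{n,\log\alpha\})$. When the capacity is unrestricted, the worst case is $\Theta(n^2)$.

**Keywords:** knapsack problem, mixed integer programming, weight inequalities, extension complexity.

## 1 Introduction

Complete linear descriptions are known for few knapsack polyhedra, and they usually have exponentially many inequalities. Auxiliary variables can shorten such a description, though not always to polynomial size [PV13]. Polynomial formulations exist, for instance, for 0/1 knapsacks with a fixed number of distinct weights [KLW08]. For these knapsacks, sorting networks have also been used to express all lifted minimal cover inequalities [HR24].

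Our starting point is a theorem of Martin and Weismantel [MW97] that extends a 0/1 result of [W97]. It concerns knapsacks with integer variables of weight one, integer variables heavier than half the capacity, and continuous variables. All variables have arbitrary finite bounds. The convex hull is essentially described by weight inequalities, and the description has the same form for all bounds. It is natural to ask whether general bounds are equally harmless for extended formulations.

Known techniques leave a wide gap. Disjunctive programming [B98] gives a formulation of size $O(n^2)$, where $n$ counts all variables. In the 0/1 case, Goemans' work on the permutahedron [G15] shows that the worst case is $\Theta(n\log n)$. One can reduce general bounds to this case by cutting variables into unit pieces, but the number of pieces is not polynomial in the input size.

We show that the bounds matter, and we determine their effect up to one logarithmic factor. Let $\xi(n,\alpha)$ be the largest extension complexity in the family, over all integer data with at most $n$ variables and capacity at most $\alpha$. For $\alpha\ge n$ we prove

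$$\xi(n,\alpha)=\Omega\big(n\min\{n,\ \log\alpha\}\big),\qquad \xi(n,\alpha)=O\big(n\min\{n,\ \log n\log\alpha\}\big). \tag{1.1}$$

Thus $O(n\log^2 n)$ inequalities suffice when the capacity is polynomial in $n$. For exponential capacities, the disjunctive formulation is optimal in the worst case up to a constant factor. Both behaviors occur among polyhedra with the same face lattice.

Section 2 introduces the model and collects what follows from earlier work. The new formulation is given in Section 3, and the lower bound in Section 4.

## 2 The Polyhedra and Their Weight Inequalities

Let $N_1,N_2,Q$ be disjoint finite sets. We consider the convex hull of all $(x,y)\in\mathbb Z^{N_1\cup N_2}\times\mathbb R^Q$ with

$$\sum_{i\in N_1}x_i+\sum_{j\in N_2}a_jx_j+\sum_{i\in Q}b_iy_i\le\alpha,\qquad 0\le(x,y)\le u. \tag{2.1}$$

All data are positive integers, $\alpha\ge2$, and $a_j>\alpha/2$ for $j\in N_2$. The variables in $N_2$ are called *heavy*, and those in $I:=N_1\cup Q$ are called *light*. We delete variables with $a_j>\alpha$. We also assume that both kinds occur, because otherwise there are only $O(n)$ facets.

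Number the heavy variables $1,\dots,m$ so that the residual capacities $\beta_j:=\alpha-a_j$ satisfy $\beta_1\le\dots\le\beta_m$. Set $\beta_0:=\alpha$. We replace each light variable by the capacity it uses, and define its *size* $s_i$:

$$\begin{array}{lll} w_i:=x_i, & s_i:=\min\{u_i,\alpha\} & \text{for } i\in N_1,\\ w_i:=b_iy_i, & s_i:=\min\{b_iu_i,\alpha\} & \text{for } i\in Q.\end{array}$$

From now on $x\in\mathbb R^m$ denotes the heavy variables only, and $n=|I|+m$. We write $w(T):=\sum_{i\in T}w_i$ and $v^+:=\max\{v,0\}$.

At most one heavy item fits into the knapsack, and the polytopes

$$K_j:=\{w\in\mathbb R^I:\ 0\le w\le s,\ w(I)\le\beta_j\}$$

have integral vertices. The convex hull of (2.1) therefore becomes

$$K=\operatorname{conv}\bigcup_{j=0}^m\big(\{e^j\}\times K_j\big),$$

where $e^0=0$ and $e^1,\dots,e^m$ are the unit vectors.

Theorem 1 of [MW97] states that $K$ is described by

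$$x\ge0,\qquad \sum_{j=1}^m x_j\le1,\qquad 0\le w\le s,\qquad w(I)+\sum_{j=1}^m a_jx_j\le\alpha, \tag{2.2}$$

together with the *weight inequalities*

$$w(T)+\sum_{j=1}^m\big(s(T)-\beta_j\big)^+x_j\le s(T)\qquad\text{for all }T\subseteq I\text{ with }s(T)<\alpha. \tag{2.3}$$

The slack of (2.3) at a point $(e^j,w)$, $0\le j\le m$, is

$$\min\{s(T),\beta_j\}-w(T). \tag{2.4}$$

**Definition 2.1.** *An* extended formulation *of $K$ is a system of linear equations and inequalities whose solution set projects onto $K$. Its* size *is the number of inequalities. The smallest possible size is the* extension complexity $\operatorname{xc}(K)$.

We use the following relaxation of a sorting network, which is due to Goemans [G15]; see also [KP11].

**Proposition 2.1.** *For $d\ge 1$ there is a linear system $\Sigma_d$ with $O(d\log d)$ inequalities, in variables $v,\hat v\in\mathbb R^d$ and auxiliary variables, with two properties.*

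(a) *For every $v$ there is a solution in which $\hat v$ is the nonincreasing rearrangement of $v$.*

(b) *Every solution satisfies $v(A)\le\hat v_1+\dots+\hat v_{|A|}$ for all $A\subseteq\{1,\dots,d\}$.*

*Proof.* Take a sorting network with $O(d\log d)$ comparators [AKS83]. For a comparator with inputs $g,h$, larger output $g'$ and smaller output $h'$, impose
$$g'+h'=g+h,\qquad g'\ge g,\qquad g'\ge h.$$
Running the network on $v$ gives (a). For (b), run it on the incidence vector of $A$ and mark the wires that carry a one. No comparator decreases the sum of the variables on marked wires, and at the end the first $|A|$ wires are marked. □

The next proposition records what the known methods give.

**Proposition 2.2.**

(a) *We always have $\operatorname{xc}(K)=O(n^2)$.*

(b) *If $s_i=1$ for all $i\in I$, then $\operatorname{xc}(K)=O(n\log n)$.*

(c) *For every $p\ge1$ there is a 0/1 instance with $2p$ variables, capacity $2p+1$ and $\operatorname{xc}(K)\ge\log_2 p!$.*

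*Proof.* For (a), apply the formulation of [B98] to $m+1$ polytopes with $2|I|+1$ inequalities each.

For (b), impose (2.2), the system $\Sigma_{|I|}$ on $(w,\hat w)$, and

$$\hat w_1+\dots+\hat w_h+\sum_{j=1}^m(h-\beta_j)^+x_j\le h\qquad\text{for }1\le h\le\min\{|I|,\alpha-1\}.$$

By Proposition 2.1, the projection is given by (2.2) and (2.3).

For (c), take $|I|=m=p$, unit sizes, and $\beta_j=j$ for $1\le j\le p$. Fix $x_j=1/p$ for all $j$ and make the knapsack inequality an equation. The resulting section of $K$ is

$$\frac1p\sum_{j=1}^p\{w\in[0,1]^p:\ w(I)=j\},$$

a scaled permutahedron. It has $p!$ vertices, whereas a system with $R$ inequalities defines at most $2^R$ nonempty faces. This is the counting argument of [G15]. □

## 3 A Formulation with One Sorting Network per Digit

We first collect the weight inequalities into $m$ convex constraints. Set

$$z_i:=\frac{w_i}{s_i},\qquad \sigma_k:=1-\sum_{j=1}^kx_j,\qquad \tau_k:=\sum_{j=1}^k\beta_jx_j\qquad(i\in I,\ 1\le k\le m). \tag{3.1}$$

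On $K$, the *thresholds* $\sigma_k$ satisfy $\sigma_1\ge\dots\ge\sigma_m\ge0$. The following statement is a weighted form of the classical criterion for majorization [HLP34].

**Proposition 3.1.** *Every point of $K$ satisfies*

$$\sum_{i\in I}s_i(z_i-\sigma_k)^+\le\tau_k\qquad\text{for }k=1,\dots,m. \tag{3.2}$$

*Conversely, a solution of (2.2) lies in $K$ if $\sum_{i\in T}s_i(z_i-\sigma_k)\le\tau_k$ for all $k$ and all $T\subseteq I$ with $s(T)<\alpha$.*

*Proof.* By convexity, it suffices to check (3.2) at points $(e^j,w)$ with $w\in K_j$. If $1\le j\le k$, it reads $w(I)\le\beta_j$. Otherwise $\sigma_k=1$ and both sides vanish.

For the converse, fix $T$ with $s(T)<\alpha$, and let $k$ be the number of heavy items with $\beta_j<s(T)$. If $k=0$, then (2.3) follows from $w\le s$. If $k\ge1$, then (2.3) is a rearrangement of $\sum_{i\in T}s_i(z_i-\sigma_k)\le\tau_k$. □

A separate variable for each term of (3.2) would again give a quadratic formulation. Instead we evaluate all $m$ sums together, one binary digit of the sizes at a time.

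A cascade of sorting networks with carries was used by Eén and Sörensson [ES06] to encode a linear constraint on Boolean variables. Our inputs are real numbers, and halving a list of real numbers loses information. The new step is to insert all thresholds into every list before halving it. Then no pair of neighbors has a threshold strictly between its members. Averaging such pairs is therefore exact for all the functions $(\,\cdot-\sigma_k)^+$ at once.

**Construction 3.1.** Let $1\le s_i<2^L$ for all $i\in I$. For $0\le\ell<L$, let $I_\ell$ be the set of those $i$ for which $2^\ell$ occurs in the binary expansion of $s_i$. We define a linear system in $z\in\mathbb R^I$, $\sigma,t\in\mathbb R^m$ and auxiliary variables.

1. Set $c^0:=(\sigma_1,\dots,\sigma_m,0,\dots,0)\in\mathbb R^n$.

2. For $\ell=0,\dots,L-1$, let $v^\ell\in\mathbb R^{2n}$ consist of the components of $c^\ell$, the thresholds $\sigma_1,\dots,\sigma_m$, the variables $z_i$ with $i\in I_\ell$, and zeros in the remaining positions. Impose $\Sigma_{2n}$ on $(v^\ell,\hat v^\ell)$ and set
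$$c^{\ell+1}_h:=\tfrac12\big(\hat v^\ell_{2h-1}+\hat v^\ell_{2h}\big)\qquad(h=1,\dots,n).$$

3. Set $t_k:=2^L\sum_{h=1}^k(c^L_h-\sigma_h)$ for $k=1,\dots,m$.

This system has $O(Ln\log n)$ inequalities.

**Example 3.1.** Take $s=(3,2)$, $z=(10,4)$, $\sigma=(6,2)$ and $L=3$. Exact sorting gives the following lists, with zeros omitted.

| $\ell$ | $\hat v^\ell$ | $c^{\ell+1}$ |
|---|---|---|
| 0 | $10,6,6,2,2$ | $8,4,1$ |
| 1 | $10,8,6,4,4,2,1$ | $9,5,3,\frac12$ |
| 2 | $9,6,5,3,2,\frac12$ | $\frac{15}2,4,\frac54$ |

We obtain $t_1=12=3(10-6)$ and $t_2=28=3(10-2)+2(4-2)$. These are the two sums in (3.2).

**Proposition 3.2.** *The system of Construction 3.1 has the following properties.*

(a) *For all $z$ and all $\sigma_1\ge\dots\ge\sigma_m\ge0$, it has a solution with $t_k\le\sum_{i\in I}s_i(z_i-\sigma_k)^+$ for every $k$.*

(b) *Every solution satisfies $t_k\ge\sum_{i\in T}s_i(z_i-\sigma_k)$ for every $k$ and every $T\subseteq I$ with $s(T)<2^L$.*

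*Proof.* Fix $k$ and put $E:=\sum_{h=1}^k(\sigma_h-\sigma_k)$. Step 3 can be written as

$$t_k=2^L\Big(\sum_{h=1}^k(c^L_h-\sigma_k)-E\Big). \tag{3.3}$$

For (a), let every network sort its input exactly. This solution does not depend on $k$. For a vector $v$, set $H(v):=\sum_h(v_h-\sigma_k)^+$. The thresholds are ordered and nonnegative, so $H(c^0)=H(\sigma)=E$, and zeros contribute nothing to $H$.

The number $\sigma_k$ occurs in the sorted list $\hat v^\ell$. Hence two neighbors in this list are both at least $\sigma_k$ or both at most $\sigma_k$. The function $(\,\cdot-\sigma_k)^+$ is affine on either side of $\sigma_k$, and so

$$2H(c^{\ell+1})=H(v^\ell)=H(c^\ell)+E+\sum_{i\in I_\ell}(z_i-\sigma_k)^+.$$

Subtract $2E$, multiply by $2^\ell$ and sum over $\ell$. This yields

$$2^L\big(H(c^L)-E\big)=\sum_{i\in I}s_i(z_i-\sigma_k)^+.$$

By (3.3), the left hand side is at least $t_k$.

For (b), consider the carries that arise when the numbers $s_i$, $i\in T$, are added:

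$$\rho_0:=0,\qquad \rho_{\ell+1}:=\Big\lfloor\frac{\rho_\ell+|T\cap I_\ell|}2\Big\rfloor.$$

We have $\rho_\ell\le|I|$ for all $\ell$, and $\rho_L=\lfloor s(T)/2^L\rfloor=0$. Define

$$C_\ell:=\sum_{h=1}^{k+\rho_\ell}(c^\ell_h-\sigma_k).$$

Then $C_0=E$, and $t_k=2^L(C_L-E)$ by (3.3).

In $v^\ell$, select the first $k+\rho_\ell$ components of $c^\ell$, the inserted thresholds $\sigma_1,\dots,\sigma_k$, and the $z_i$ with $i\in T\cap I_\ell$. If the number of selected components is odd, omit the inserted $\sigma_k$. Exactly $2(k+\rho_{\ell+1})$ components remain. Apply Proposition 2.1(b) to them, and subtract $\sigma_k$ from each term on both sides. An omitted threshold would have contributed zero, so

$$C_\ell+E+\sum_{i\in T\cap I_\ell}(z_i-\sigma_k)\ \le\ \sum_{h=1}^{2(k+\rho_{\ell+1})}(\hat v^\ell_h-\sigma_k)\ =\ 2C_{\ell+1}.$$

Again subtract $2E$, multiply by $2^\ell$ and sum over $\ell$. We obtain
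$$\sum_{i\in T}s_i(z_i-\sigma_k)\le2^L(C_L-E)=t_k.\qquad\square$$

**Theorem 1.** *Every polyhedron $K$ of Section 2 with $n$ variables and capacity $\alpha$ has an extended formulation of size $O(n\log n\log\alpha)$. If the sizes $s_i$ take at most $d$ distinct values, it also has one of size $O(dn\log^2n)$, whatever the capacity.*

*Proof.* Take (2.2), the equations (3.1), Construction 3.1 with $L=\lfloor\log_2\alpha\rfloor+1$, and the inequalities $t_k\le\tau_k$ for $k=1,\dots,m$. By (3.2) and Proposition 3.2(a), every point of $K$ extends to a solution. Since $\alpha<2^L$, Propositions 3.2(b) and 3.1 show that every solution projects into $K$.

For the second statement, partition $I$ into classes of equal size. Apply Construction 3.1 to each class, with its sizes replaced by one and with $L=\lfloor\log_2n\rfloor+1$. Let $t^{(\gamma)}$ be the output for the class of size $\gamma$. Replace $t_k\le\tau_k$ by
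$$\sum_\gamma\gamma\,t^{(\gamma)}_k\le\tau_k.$$
Proposition 3.2(b) applies to every subset of a class, because $n<2^L$. Multiplying the estimates of Proposition 3.2 by $\gamma$ and summing over the classes proves both inclusions as before. □

## 4 A Family of Polyhedra That Need Large Formulations

We now show that the dependence on $\alpha$ in Theorem 1 cannot be removed. Given positive integers $m$ and $s_1,\dots,s_p$, put $\theta:=1+s_1+\dots+s_p$. Let $K(s_1,\dots,s_p;m)$ be the polyhedron with capacity $\alpha=4m\theta$ and

- $p$ *small* light variables, of sizes $s_1,\dots,s_p$;
- $m$ *large* light variables, each of size $2\theta$;
- $m$ heavy variables, with $\beta_j=(2j-1)\theta$ for $j=1,\dots,m$.

Since $a_j\ge(2m+1)\theta>\alpha/2$, this polyhedron belongs to our family. Its light variables may be taken integer or continuous. Moreover $s(I)<\alpha$, so every subset of $I$ defines a weight inequality.

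Our tool is the factorization theorem of Yannakakis [Y91]. Suppose that a polytope of positive dimension has an extended formulation of size $R$. Then the matrix of slacks of finitely many valid inequalities at finitely many points of the polytope is a sum of $R$ nonnegative matrices of rank at most one.

Following the general scheme of [FP16], we bound a linear function on all such summands, using that each lies below the slack matrix entry by entry. The argument depends on entries of different orders of magnitude. Shitov [S15] has exploited orders of magnitude for other lower bounds by tropical methods.

**Theorem 2.** *For all $p,m\ge1$,*

$$\operatorname{xc}\big(K(1,2,4,\dots,2^{p-1};m)\big)\ \ge\ \frac{pm}{20}.$$

*This polyhedron has $p+2m$ variables and capacity $m2^{p+2}$.*

*Proof.* Let $P:=\{1,\dots,p\}$ index the small variables, so that $s_i=2^{i-1}$. We choose a matrix $M$ of slacks as follows.

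Its rows are the pairs $(S,k)$ with $S\subseteq P$ and $0\le k<m$. Row $(S,k)$ is the weight inequality of the set $T$ formed by $S$ and the first $k$ large variables.

Its columns are the pairs $(X,j)$ with $X\subseteq P$ and $1\le j\le m$. Column $(X,j)$ is the following point $(e^j,w)$. The variables in $X$ and the first $j-1$ large variables are at their upper bounds. The $j$-th large variable equals $\theta-s(X)$. All other light variables are zero. Then $w(I)=\beta_j$, so the point lies in $K$.

We have $2k\theta\le s(T)<(2k+1)\theta$. By (2.4), the slack is $s(T)-w(T)$ for $k<j$, and it is $w(I\setminus T)$ for $k\ge j$. Hence

$$M\big((S,k),(X,j)\big)=\begin{cases}s(S\setminus X)&\text{if }k<j,\\ s(X\setminus S)&\text{if }k\ge j.\end{cases} \tag{4.1}$$

Call $e=(S,X,j)$ a *test with label $i$* if $1\le j\le m$ and $S=X\cup\{i\}\subseteq P$ with $i\notin X$. There are $mp2^{p-1}$ tests. The entry of $M$ in row $(S,j-1)$ and column $(X,j)$ equals $s_i$.

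Consider nonnegative vectors $f,g$ with $fg^T\le M$. For a test $e=(S,X,j)$ with label $i$, define its *share*

$$\omega(e):=\frac{f(S,j-1)\,g(X,j)}{s_i}\in[0,1].$$

We prove three claims.

1. Two tests with positive shares that have the same $S$, or the same $X$, have the same $j$.

2. If $(S,X,j)$, $e'=(S,X',j)$ and $e''=(S',X,j)$ are tests with labels $i,i',i''$, respectively, then
$$\omega(e')\,\omega(e'')\le2^{i-i'}+2^{i-i''}.$$

3. The shares of all tests sum to at most $10\cdot2^p$.

For Claim 1, suppose that $(S,X,j)$ and $(S',X',j')$ have positive shares and that $j<j'$. Then $f(S',j'-1)\,g(X,j)>0$. Since $j'-1\ge j$, formula (4.1) gives $s(X\setminus S')>0$. But each of the equalities $S=S'$ and $X=X'$ would imply $X\subseteq S'$.

For Claim 2, we drop the arguments $j-1$ and $j$ from the notation. Since $S'=X\cup\{i''\}$ and $X'\supseteq X\setminus\{i'\}$, we have $S'\setminus X'\subseteq\{i',i''\}$. Therefore

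$$\omega(e')\,\omega(e'')\,s_{i'}s_{i''}=\big(f(S)g(X)\big)\big(f(S')g(X')\big)\le s_i\,(s_{i'}+s_{i''}).$$

Division by $s_{i'}s_{i''}$ gives the claim.

For Claim 3, fix an integer $r\ge1$. Form a bipartite graph $G_r$ with one node for each subset of $P$ on either side. Every test $(S,X,j)$ with share greater than $2^{-r}$ gives an edge from $S$ on the left to $X$ on the right. The edge carries the label of the test. By Claim 1, adjacent edges have the same $j$. In particular the graph is simple, and the edges at a node have distinct labels.

Consider an edge with label $i$. Suppose that each of its two ends meets an edge with label at least $i+2r+1$. By Claim 2, the shares of these two edges have product at most $2^{-2r}$. This contradicts the definition of $G_r$.

Thus the edge has an end at which all labels are at most $i+2r$. Assign the edge to such an end. The label of an edge assigned to a node is within $2r$ of the largest label at that node. Each node therefore receives at most $2r+1$ edges, and $G_r$ has at most $(2r+1)2^{p+1}$ edges.

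Every $\omega\in[0,1]$ is at most the sum of the numbers $2^{-r}$ with $r\ge1$ and $2^{-r}<\omega$. Consequently

$$\sum_e\omega(e)\le2^{p+1}\sum_{r\ge1}(2r+1)2^{-r}=10\cdot2^p,$$

which proves Claim 3.

Finally, write $M$ as a sum of $R=\operatorname{xc}(K)$ matrices $fg^T$ with $f,g\ge0$. For each test, the shares in these $R$ matrices add up to one. Claim 3 gives $mp2^{p-1}\le10\cdot2^pR$, that is, $R\ge pm/20$. □

Combining the two theorems gives the result announced in the introduction.

**Theorem 3.** *The bounds (1.1) hold, with absolute constants, for all sufficiently large $n$ and all $\alpha\ge n$. In particular, $\xi(n,\alpha)=\Theta(n^2)$ for $\alpha\ge2^n$.*

*Proof.* The upper bound follows from Theorem 1 and Proposition 2.2(a).

If $n\le\alpha<n^2$, Proposition 2.2(c) with $p=\lfloor(n-1)/2\rfloor$ gives
$$\xi(n,\alpha)=\Omega(n\log n)=\Omega(n\log\alpha).$$

If $\alpha\ge n^2$, apply Theorem 2 with

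$$m=\lfloor n/4\rfloor,\qquad p=\min\big\{m,\lfloor\tfrac12\log_2\alpha\rfloor\big\}.$$

This instance has at most $n$ variables and capacity $4m2^p\le n\sqrt\alpha\le\alpha$. Its extension complexity is at least $pm/20=\Omega(n\min\{n,\log\alpha\})$. □

The factor $d$ in the second part of Theorem 1 is also necessary. For $2\le d\le n/2$, Theorem 2 with $p=d-1$ and $m=\lfloor n/4\rfloor$ gives an instance with $d$ distinct sizes and extension complexity $\Omega(dn)$.

The face lattice of a polytope does not determine its extension complexity, as is known from polygons [FRT12]. The same happens within our family.

**Proposition 4.1.** *For fixed $p$ and $m$, all polyhedra $K(s_1,\dots,s_p;m)$ have the same face lattice. For $p=m$ and $n=3p$, one of them has extension complexity at least $n^2/180$, and another has extension complexity $O(n\log^2n)$.*

*Proof.* Every $T\subseteq I$ satisfies $s(T)<\beta_0$. For $j\ge1$, we have $s(T)<\beta_j$ if $T$ contains fewer than $j$ large variables, and $s(T)>\beta_j$ otherwise. These comparisons do not depend on $s_1,\dots,s_p$.

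The vertices of $K$ are the points $(e^j,w)$ with $w$ a vertex of $K_j$. They are of two kinds.

- For a set $A$ with $s(A)<\beta_j$, the vector $w$ equals $s$ on $A$ and zero elsewhere.
- For a set $A$ and an index $h\notin A$ with $s(A)<\beta_j<s(A\cup\{h\})$, the vector $w$ is the same except that $w_h=\beta_j-s(A)$. This value lies strictly between $0$ and $s_h$.

The indices $(j,A)$ and $(j,A,h)$ that occur are thus independent of $s_1,\dots,s_p$. The index of a vertex determines which inequalities of (2.2) are tight. In particular, the knapsack inequality is tight exactly at vertices of the second kind.

Now consider the weight inequality of $T$, and use (2.4). If $s(T)<\beta_j$, it is tight exactly when $T\subseteq A$. If $s(T)>\beta_j$, it is tight exactly at vertices of the second kind with $A\cup\{h\}\subseteq T$. So the incidences between the vertices and a complete system of inequalities are independent of $s_1,\dots,s_p$. These incidences determine the face lattice.

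For the last statement, apply Theorem 2 to $s_i=2^{i-1}$. Then apply Theorem 1 to $s_i=1$, where $\alpha=4p(p+1)$. □

It follows that no bound depending only on the face lattice can prove Theorem 2. This includes counting faces and the rectangle covering bound studied in [FKPT13].

For $n\le\alpha<2^n$, the two bounds in (1.1) can still differ by a factor $O(\log n)$, and we have not closed this gap.
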